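\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asu}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bA}{\bar{A}}
\newcommand{\ba}{\bar{a}}
\newcommand{\hF}{\hat{F}}
\newcommand{\eps}{\varepsilon}

\title{\bf Certifying Individual Response Times to Mobile Health Interventions Using Longitudinal Functional Data from Micro-Randomized Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Designers of mobile health interventions want to know how soon people respond to a prompt and how many prompts get any response. Average effect curves, the current tool for micro-randomized trials with functional outcomes, do not determine either quantity. We define the response time as the first minute at which the two potential outcome curves differ. The difficulties are that only one curve is seen, that a prompt may alter all later behavior, and that trials have few participants. We give the sharp lower bound on the distribution of response times and a finite-sample confidence band that relies on randomization alone. We then determine the loss that any valid band must incur when it searches a class of outcome summaries, with $n$ participants and $J$ decision points each. Exactly three rates occur: $(nJ)^{-1/2}$, $(nJ)^{-1/2}+n^{-1}$, and $1$. As $J\to\infty$, the optimal loss converges to exactly $\min(\kappa,n)/n$, where $\kappa$ is a combinatorial rank of the class, and it is attained by discarding the $\kappa$ most responsive participants. The proofs rest on a uniform law of large numbers that has the Vapnik--Chervonenkis and Littlestone theories as its two extreme cases.
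\end{abstract}

\section{Introduction}
\label{sec:intro}

A mobile health prompt is meant to change what a person does in the next few minutes. The micro-randomized trial (MRT) tests such prompts by randomizing each participant again and again, while a sensor records behavior continuously \citep{klasnja2015}. Each randomization therefore yields a whole curve. We study what these curves can establish about the timing of individual responses, and how many participants and randomizations are needed to establish it.

Our starting point is the analysis of the HeartSteps trial by \citet{yu2024}. Their first scientific question is how soon a participant responds to an activity suggestion. They estimate the average effect on the step count in each minute, read the start and end of the response from that curve, and use it to choose an outcome window. An average, however, cannot separate a small response to every prompt from a large response to a few. Their theory also lets the number of participants grow with the number of decision points fixed, whereas the trial had 37 participants and up to 210 decision points each.

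MRT analyses mainly target causal excursion effects, which are contrasts of means \citep{boruvka2018,qian2021}. Design-based inference for mean effects is available under unrestricted carryover \citep{bojinov2021} and for delayed outcomes \citep{lindon2026}. None of this work concerns the time at which an individual's behavior changes.

Individual effects are in general only partially identified. \citet{rosenbaum2001} used randomization to bound the number of affected units, and \citet{ji2023} obtained inference for sharp bounds from optimal transport duality. \citet{michel2020} used classifiers to bound total variation distances from below. These methods assume independent units or no carryover. We also draw on maximal agreement couplings of stochastic processes \citep{sverchkov1990,vollering2016,ernst2019}.

Choosing a summary of a curve from the data calls for a uniform law of large numbers. For independent observations, such laws are governed by the Vapnik--Chervonenkis (VC) dimension \citep{vapnik1971}. For one sequence that reacts to its own randomization, they are governed by the Littlestone dimension \citep{littlestone1988,rakhlin2015,alon2021}. That dimension is infinite even for thresholds, which is why bands for distribution functions under dependence need special care \citep{mineiro2023,hultberg2026}. The VC dimension can be recovered under bounds on conditional densities \citep{haghtalab2021}. An MRT consists of $n$ separate reacting sequences with no such bounds, and we know of no sharp theory for this case.

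We define the response time of an individual at a decision point and find the sharp lower bound on its distribution. We construct a confidence band that is valid for any $n\ge1$ and any carryover, and we show that no valid band can do appreciably better than one based on the best prediction of the treatment from the curve. These results adapt known coupling and betting arguments.

Our main results determine the price of searching a class of outcome summaries. We prove a maximal inequality of order $\sqrt{d/(nJ)}+d/n$ for classes of VC dimension $d$, free of logarithms and mixing conditions. We also identify an integer $\kappa\le d$ with the following property. In a long trial, carryover can distort the estimated effects of at most $\kappa$ participants for any one summary. Discarding $\kappa$ participants is then sufficient, and no valid method can lose less. For unbounded counts, a search over all windows and step thresholds costs exactly one participant, and a search over all weightings of a $T$-minute curve costs exactly $T$.

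Nothing in the theory is specific to steps. It applies to any sequentially randomized experiment with several non-interfering units, such as MRTs that record stress \citep{battalio2021}.

Section \ref{sec:data} describes the motivating trial. Section \ref{sec:prelim} defines response times and treats identification. Section \ref{sec:method} constructs the band, and Section \ref{sec:theory} contains the main theorems. Section \ref{sec:application} applies them to three analyses of step count curves, and Section \ref{sec:discussion} discusses limitations. Proofs are in the Supplementary Material.

\section{The HeartSteps MRT}
\label{sec:data}

HeartSteps followed 37 sedentary adults for six weeks, with five decision points a day \citep{klasnja2019}. An available participant received an activity suggestion with probability 0.6. \citet{yu2024} analyzed the minute-level step counts in the hour after each of 6137 available decision points. They reported an average effect that appears at about ten minutes, fades by about forty, and weakens over the study.

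Three questions follow from that analysis. What fraction of suggestions would have changed behavior by a given minute? Can this be shown without modeling how suggestions affect later behavior? If the outcome summary is chosen from the data, can many decision points make up for few participants?

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and Observed Data}

The trial follows $n$ participants through $J$ decision points, and $N=nJ$. At decision point $j$ of participant $i$, a context $X_{ij}$ is recorded and a treatment $A_{ij}\in\{0,1\}$ is randomized. A curve $Y_{ij}=(Y_{ij1},\ldots,Y_{ijT})$ is then observed before the next decision point. Contexts and minute-level outcomes take values in countable sets.

The history $H_{ij}$ contains $X_{ij}$ and all earlier data of participant $i$. The randomization probability $p_{ij}=p_{ij}(H_{ij})$ is known. We write $\bA_{ij}=(A_{i1},\ldots,A_{ij})$ and $[n]=\{1,\ldots,n\}$. Participants are taken to be always available; see Remark \ref{rmk:avail}. We fix a level $\alpha\in(0,0.1]$, and $c,C$ denote positive constants that depend only on $\alpha$.

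\subsection{Potential Outcomes and Response Times}

The \emph{table} of participant $i$ lists the potential contexts $X_{ij}(\ba_{j-1})$ and curves $Y_{ij}(\ba_j)$ for all treatment sequences. Tables are unrestricted. Put $Y_{ij}^a=Y_{ij}(\bA_{i,j-1},a)$. These are the two curves whose mean difference is the causal excursion effect of \citet{yu2024}. We define the \emph{response time} and its distribution in the trial by
\begin{align}
\tau_{ij}=\min\{t: Y_{ijt}^1\ne Y_{ijt}^0\},\qquad
F(t)=\frac1N\sum_{i,j}\one\{\tau_{ij}\le t\},
\label{eq:F}
\end{align}
with $\tau_{ij}=\infty$ if the curves coincide. Thus $F(t)$ is the fraction of decision points at which a prompt changes behavior within $t$ minutes. To disregard small changes, one can first coarsen each minute to ``active'' or ``inactive''.

\subsection{Identification}

\begin{asu}[Consistency and no interference]
\label{asu:cons}
The data of participant $i$ are the entries of that participant's table at the treatments $\bA_{iJ}$.
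\end{asu}

\begin{asu}[Positivity]
\label{asu:pos}
There is a known $\pi>0$ with $\pi\le p_{ij}\le1-\pi$.
\end{asu}

\begin{asu}[Sequential randomization]
\label{asu:rand}
Given the tables, participants are randomized independently, and $A_{ij}$ is Bernoulli$(p_{ij})$ given $H_{ij}$.
\end{asu}

These assumptions are in force throughout. A \emph{population} is a distribution under which the $n$ tables are independent, though not necessarily identically distributed. In a population, let $P^a_{ijt}$ be the law of $(Y_{ij1},\ldots,Y_{ijt})$ given $H_{ij}$ and $A_{ij}=a$. Define
\begin{align*}
D_{ij}(t)=\frac12\sum_y\big|P^1_{ijt}(y)-P^0_{ijt}(y)\big|,\qquad \bar D(t)=\frac1N\sum_{i,j}D_{ij}(t).
\end{align*}
These total variation distances are determined by the distribution of the observed data.

\begin{thm}[Sharp bound]
\label{thm:sharp}
In every population, $\Pr(\tau_{ij}\le t\mid H_{ij})\ge D_{ij}(t)$. There is a population with the same distribution of observed data in which equality holds for all $i$, $j$ and $t$ at once.
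\end{thm}

Minute-by-minute summaries can miss this bound entirely. Suppose that the untreated curve is $(0,0)$ or $(1,1)$ and the treated curve is $(0,1)$ or $(1,0)$, each with probability one half. The two marginal distributions agree at each minute, yet $D_{ij}(2)=1$.

\begin{rmk}
\label{rmk:upper}
Randomization says little in the other direction. The data are also compatible with conditionally independent curves, for which $\Pr(\tau_{ij}>t\mid H_{ij})=\sum_yP^1_{ijt}(y)P^0_{ijt}(y)$. This is small whenever behavior is unpredictable. A flat effect curve over the first ten minutes therefore does not show that nobody has responded.
\end{rmk}

\section{A Confidence Band for Response Times}
\label{sec:method}

A lower band $\hF$, computed from the observed data, is \emph{valid} if
\begin{align*}
\Pr\{\hF(t)\le F(t)\text{ for all }t\in[T]\}\ge1-\alpha
\end{align*}
for every fixed collection of tables. Validity then also holds for random tables.

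A \emph{detector} is a function $g$ from curves to $\{0,1\}$, read as a guess of the treatment. If $g$ depends only on the first $t$ minutes, then
\begin{align}
g(Y^1_{ij})-g(Y^0_{ij})\le\one\{\tau_{ij}\le t\}.
\label{eq:key}
\end{align}
Guessing better than chance therefore certifies responses.

Fix an ordering of the $N$ decision points that respects time within each participant, and a stake $\lambda\in(0,\pi/2]$. Our procedure has two stages. In Stage 1, we use $H_{ij}$ and the data earlier in the ordering to choose, by any method, a detector $g_{ijt}$ of the first $t$ minutes and a centering value $c_{ijt}\in[0,1]$. In Stage 2, we compute
\begin{align}
U_{ijt}&=\frac{A_{ij}-p_{ij}}{p_{ij}(1-p_{ij})}\{g_{ijt}(Y_{ij})-c_{ijt}\},\nonumber\\
\hF(t)&=\max_{s\le t}\left[\frac{\sum_{i,j}\log(1+\lambda U_{ijs})-\log(T/\alpha)}{N\log(1+\lambda)}\right]_+ .
\label{eq:band}
\end{align}
The construction uses testing by betting \citep{shekhar2024}. A similar guessing game appears in privacy auditing \citep{steinke2023}.

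\begin{thm}[Validity]
\label{thm:valid}
The band \eqref{eq:band} is valid for all $n$ and $J$ and for every choice of Stage 1.
\end{thm}

\begin{rmk}
\label{rmk:avail}
If some decision points are unavailable, the same proof applies to sums over the available ones, with $N$ replaced by their number.
\end{rmk}

\subsection{Selection of the Detectors}

Stage 1 affects only the height of the band. The next result shows that it should aim at the best prediction of the treatment, and that no other method of inference has more to offer.

\begin{thm}[Optimality of prediction]
\label{thm:pred}
Fix a population and $\beta\in(0,1)$.

(a) Every valid band satisfies, with probability at least $1-\alpha-\beta$,
\begin{align*}
\hF(t)\le\bar D(t)+\sqrt{\log(T/\beta)/(2N)}\quad\text{for all }t.
\end{align*}

(b) Suppose that $N\ge4\log(T/\alpha)$. Take $\lambda=\pi\sqrt{\log(T/\alpha)/N}$ and $g_{ijt}=\one\{P^1_{ijt}>P^0_{ijt}\}$. With probability at least $1-\beta$, the band \eqref{eq:band} satisfies
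\begin{align*}
\hF(t)\ge\bar D(t)-\frac{2\sqrt{\log(T/\alpha)}+\sqrt{2\log(T/\beta)}}{\pi\sqrt N}\quad\text{for all }t.
\end{align*}
\end{thm}

When $n=1$, a mixture of populations is again a population. The theorem then applies to every prior over the participant's behavior, with $P^a_{ijt}$ the posterior predictive laws. For a single participant, certifying responses is thus equivalent to online prediction. With several participants, one person's data can help to predict another's. We now quantify how much.

\section{Inference and Asymptotic Theory}
\label{sec:theory}

In this section $p_{ij}=1/2$, and $\eps_{ij}=2A_{ij}-1$. Let $\cG$ be a class of at least two detectors, one of them nonconstant. For $g\in\cG$, let $t_g\in[T]$ be the smallest number of initial minutes that determine $g$. The realized excursion effect on the summary $g$, and its usual estimator, are
\begin{align*}
\theta_i(g)=\frac1J\sum_{j}\{g(Y^1_{ij})-g(Y^0_{ij})\},\qquad
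\hat\theta_i(g)=\frac2J\sum_j\eps_{ij}\,g(Y_{ij}).
\end{align*}
Let $\theta(g)$ and $\hat\theta(g)$ be their averages over participants. By \eqref{eq:key}, $\theta(g)\le F(t_g)$.

An analyst would like to certify as much as the best detector in $\cG$ without knowing which one it is. We define the \emph{optimal loss} $\Delta(n,J)$ as the infimum of the numbers $\Delta$ for which some valid band satisfies
\begin{align}
\Pr\{\hF(t_g)\ge\theta(g)-\Delta\}\ge1-\alpha
\quad\text{for all tables and all }g\in\cG.
\label{eq:loss}
\end{align}
The infimum is over all valid procedures, whether or not they use detectors. The band $\hF=0$ shows that $\Delta(n,J)\le1$.

A \emph{tree} of depth $h$ assigns a curve $x(u)$ to each binary string $u$ of length less than $h$. A detector $g$ \emph{follows} the branch $\sigma\in\{0,1\}^h$ if $g\{x(\sigma_1\cdots\sigma_{r-1})\}=\sigma_r$ for all $r\in[h]$. Several trees are \emph{jointly shattered} if, for every choice of one branch from each, some $g\in\cG$ follows all the chosen branches. Let $L_k$ be the supremum of the depths of $k$ jointly shattered trees of equal depth. Put
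\begin{align*}
L=L_1,\qquad d=\sup\{k:L_k\ge1\},\qquad \kappa=\sup\{k:L_k=\infty\},
\end{align*}
with $\kappa=0$ if $L<\infty$.

Here $L$ is the Littlestone dimension and $d$ is the VC dimension. We call $\kappa$ the \emph{rank} of $\cG$. It is a close relative of the op-dimension of model theory \citep{guingona2015}. Clearly $\kappa\le d$. If $d=\infty$ then $\kappa=\infty$, because each level of each tree can be given its own shattered point.

\subsection{Rate of Convergence}

Put $\ell=\min\{L\log(2N),\log|\cG|\}$ and
\begin{align}
r(n,J)=\min\left\{\sqrt{\frac LN},\ \ \sqrt{\frac dN}+\frac1n\min\left(d,\sqrt{\frac{d\,\ell}J}\right)\right\}.
\label{eq:r}
\end{align}

\begin{thm}[Uniform law of large numbers]
\label{thm:ulln}
For all tables, $\EE\sup_{g\in\cG}|\hat\theta(g)-\theta(g)|\le C\,r(n,J)$.
\end{thm}

The first entry of \eqref{eq:r} is the bound of \citet{alon2021}, which treats the whole trial as one sequence. The second is new. It says that the VC rate for $nJ$ independent observations survives arbitrary carryover, up to a term of order at most $d/n$.

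\begin{thm}[Optimal loss]
\label{thm:rate}
For all $n$, $J$ and $k\in[n]$,
\begin{align*}
c\left[\frac1{\sqrt N}+\frac kn\min\left\{1,\sqrt{\frac{(L_k-1)_+}J}\right\}\right]\le\Delta(n,J)\le C\,r(n,J).
\end{align*}
In particular, $\Delta(1,J)\asymp\min\{1,\sqrt{L/J}\}$, with constants that do not depend on $\cG$.
\end{thm}

\subsection{The Exact Limit in Long Trials}

Theorem \ref{thm:ulln} leaves an error that need not vanish as $J$ grows. The next theorem shows that this error is confined to $\kappa$ participants.

\begin{thm}[At most $\kappa$ distorted participants]
\label{thm:few}
Fix $n$ and $\eta>0$. As $J\to\infty$, uniformly over tables,
\begin{align*}
\Pr\Big[\,\#\{i:|\hat\theta_i(g)-\theta_i(g)|>\eta\}\le\kappa\ \text{ for every }g\in\cG\Big]\to1 .
\end{align*}
\end{thm}

The distorted participants depend on $g$ and are unknown. For $\kappa<n$ we therefore discard, for each detector, the $\kappa$ largest estimates:
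\begin{align}
\hF_\kappa(t)=\left[\ \sup_{g\in\cG:\,t_g\le t}\ \min_{|S|=n-\kappa}\ \frac1n\sum_{i\in S}\hat\theta_i(g)-\eta\right]_+ .
\label{eq:trim}
\end{align}

\begin{thm}[Exact limit]
\label{thm:limit}
For every class $\cG$ and every $n$, we have $\Delta(n,J)\ge\min(\kappa,n)/n$ for all $J$, and
\begin{align*}
\lim_{J\to\infty}\Delta(n,J)=\frac{\min(\kappa,n)}n .
\end{align*}
If $\kappa<n$, then for each $\eta>0$ and all large $J$, the band \eqref{eq:trim} is valid and has loss at most $\kappa/n+2\eta$.
\end{thm}

Combining Theorems \ref{thm:rate} and \ref{thm:limit} classifies all classes.

\begin{cor}[Three rates]
\label{cor:three}
Uniformly in $n$ and $J$, with constants that depend on $\cG$ and $\alpha$,
\begin{align*}
\Delta(n,J)\asymp
\begin{cases}
(nJ)^{-1/2}, & \kappa=0,\\
(nJ)^{-1/2}+n^{-1}, & 0<\kappa<\infty,\\
1, & \kappa=\infty.
\end{cases}
\end{align*}
\end{cor}

In the middle case, decision points are as useful as participants until $J$ is of order $n$. Beyond that, a longer trial does not improve the worst-case rate.

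\section{Application}
\label{sec:application}

We work out the theory for three analyses of step count curves. We have not reanalyzed the HeartSteps data.

One observation bounds the rank. Suppose that $\cG$ produces $O(P^a)$ labelings of any $P$ curves. Then $\kappa\le a$, because $k$ jointly shattered trees of depth $h$ contain fewer than $k2^h$ curves and carry at least $2^{kh}$ labelings.

\subsection{Time to First Activity}

Let $g_t$ indicate at least one step in the first $t$ minutes, with $T\ge2$. This class has $T$ members, $d=1$ and $L=\lfloor\log_2T\rfloor$. The two bounds of Theorem \ref{thm:rate} match, uniformly in $n$, $J$ and $T$:
\begin{align*}
\Delta(n,J)\asymp\frac1{\sqrt{nJ}}+\frac1n\min\left\{1,\sqrt{\frac{\log T}J}\right\}.
\end{align*}
With one participant and $J\ge\log T$, examining every minute costs a factor $\sqrt{\log T}$. Once $n$ is of order $\log T$, it costs only a constant.

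\subsection{Windows and Thresholds}

\citet{yu2024} compared outcome windows of 30, 40 and 60 minutes after inspecting the effect curve. Consider the wider search over all detectors $\one\{y_a+\cdots+y_b>z\}$ and their complements, with counts unbounded. These produce $O(P)$ labelings, and thresholds on the integers shatter trees of every depth. Hence $\kappa=1$.

In a long trial, the entire search is therefore paid for by removing the most responsive participant for each candidate summary. No valid method can guarantee a smaller loss.

\subsection{Weighted Step Counts}

Now let $\cG$ consist of all detectors $\one\{\sum_tw_ty_t>z\}$, again with counts unbounded. There are $O(P^T)$ labelings \citep{cover1965}. The detector $\one\{\sum_ty_t/z_t>1\}$ places a separate threshold $z_t>0$ on each coordinate axis, so $T$ trees of any depth are jointly shattered. Hence $\kappa=T$.

With $T=60$ and $n=37$, the optimal loss equals 1 for every $J$. Searching over all weightings has a different cost from searching over windows, and a longer trial does not remove the difference. If counts are at most $M\ge2$, the class is finite and $\kappa=0$. The same axes then give $L_T\ge\lfloor\log_2M\rfloor$, and Theorem \ref{thm:rate} provides the finite-resolution lower bound.

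\section{Discussion}
\label{sec:discussion}

We can now answer the questions of Section \ref{sec:data}. The fraction of prompts that change behavior by minute $t$ has a sharp lower bound, given by the total variation distance between the treated and untreated curves up to that minute. Randomization alone gives a simultaneous confidence band. When the summary is chosen from a class, the first-order effect of carryover in a long trial is to cost exactly $\min(\kappa,n)$ participants. Theorems \ref{thm:ulln} and \ref{thm:few} concern the usual estimator of excursion effects, so they also apply to data-driven choices of a binary proximal outcome when response times are not of interest.

The results have limitations. First, the bands are one-sided, for the reason in Remark \ref{rmk:upper}. They describe the recorded curves of the enrolled participants. Generalizing to new participants adds sampling error of order $n^{-1/2}$, and a change in whether the tracker is worn can count as a response.

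Second, the optimal losses are worst-case quantities, derived for equal randomization probabilities. A positive rank requires unlimited range or resolution, and our proof of Theorem \ref{thm:few} gives no useful bound on how large $J$ must be. For data analysis we recommend the band \eqref{eq:band}, whose constants are explicit. Finite-sample bounds that match for every class, with constants free of the class, remain open when $n>1$.

\appendix
\section*{Supplementary Material}

\section{Proofs of Theorems \ref{thm:sharp}--\ref{thm:pred}}

The following is the discrete case of the maximal agreement coupling \citep{sverchkov1990,vollering2016}.

\begin{lem}
\label{lem:couple}
Two laws $P,Q$ on curves have a coupling such that, for every $t$, the curves differ within the first $t$ minutes with probability equal to the total variation distance between the laws of those minutes.
\end{lem}

\begin{proof}
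For a prefix $v$, let $m(v)=\min\{P(v),Q(v)\}$. We pair mass from the longest prefixes to the shortest, so that after treating $v$, exactly $m(v)$ is paired within $v$. A prefix of length $T$ is paired with itself. For a shorter $v$, the amount $\sum_xm(vx)\le m(v)$ is already paired. Each law has at least $m(v)-\sum_xm(vx)$ left under $v$, and we pair that much arbitrarily.

The empty prefix has $m=1$, so the result is a coupling. Its curves agree through $t$ with probability at least $\sum_{|v|=t}m(v)$, which is one minus the distance. No coupling can agree more often.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Given $H_{ij}$, the treatment is independent of the table. Hence $P^a_{ijt}$ is the conditional law of the first $t$ minutes of $Y^a_{ij}$, and the bound is the coupling inequality.

For sharpness, build new tables independently across participants, recursively over treatment sequences. Given the history generated along $\ba_{j-1}$, draw the next context from its observed conditional law. Then draw the two next curves from the coupling of $P^0_{ijT}$ and $P^1_{ijT}$ in Lemma \ref{lem:couple}, using fresh randomness. By positivity, every history generated has positive probability, so these laws are defined. Each conditional law of the observed data is preserved, and equality holds by the lemma.
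\end{proof}

We call the population just constructed the \emph{minimal population}.

\begin{proof}[Proof of Theorem \ref{thm:valid}]
We have $|U_{ijt}|\le1/\pi$, so $1+\lambda U_{ijt}>0$. Given the tables and the earlier decision points, $\tau_{ij}$ is fixed and $U_{ijt}$ has mean $g_{ijt}(Y^1_{ij})-g_{ijt}(Y^0_{ij})$. By \eqref{eq:key}, the partial products of
\begin{align*}
(1+\lambda U_{ijt})\big/(1+\lambda)^{\one\{\tau_{ij}\le t\}}
\end{align*}
form a nonnegative supermartingale starting at 1. The full product exceeds $T/\alpha$ with probability at most $\alpha/T$. Take logarithms, apply a union bound over $t$, and use that $F$ is nonnegative and nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pred}]
(a) The event depends only on the observed data, so we may compute its probability in the minimal population. There, the variables $\one\{\tau_{ij}\le t\}-D_{ij}(t)$ are martingale differences with conditional range at most 1. The Azuma--Hoeffding inequality and a union bound give $F(t)\le\bar D(t)+\sqrt{\log(T/\beta)/(2N)}$ for all $t$, with probability at least $1-\beta$. Now use validity.

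(b) Let $\bar U_t$ be the average of the $U_{ijt}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ and $\log(1+\lambda)\le\lambda$,
\begin{align*}
\hF(t)\ge\bar U_t-(2/\pi)\sqrt{\log(T/\alpha)/N}.
\end{align*}
Given $H_{ij}$ and the earlier observed data, $U_{ijt}$ has mean $D_{ij}(t)$ and range at most $2/\pi$. Apply the Azuma--Hoeffding inequality and a union bound again.
\end{proof}

\section{Proof of Theorem \ref{thm:ulln}}

Checking the two values of $\eps_{ij}$ shows that
\begin{align}
\hat\theta_i(g)-\theta_i(g)=\frac1J\sum_j\eps_{ij}g(Y^1_{ij})+\frac1J\sum_j\eps_{ij}g(Y^0_{ij}).
\label{eq:dev}
\end{align}
It suffices to bound $\EE\sup_g|S(g)|$, where $S(g)=\sum_{i,j}\eps_{ij}g(x_{ij})$ and each $x_{ij}$ is a function of $\eps_{i1},\ldots,\eps_{i,j-1}$. The sample space is finite. We use four published facts.
\begin{enumerate}
\item[(F1)] $\cG$ gives at most $(eP/d)^d$ labelings of $P\ge d$ points \citep{sauer1972}.
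\item[(F2)] For any probability measure $\mu$ and $s\ge0$, $\cG$ has a $2^{-s}$-net in the distance $\mu(g\ne g')$ with at most $e^{Cd(s+1)}$ members \citep{haussler1995}.
\item[(F3)] There are at most $(N+1)^L$ rules, each mapping $(x_1,\ldots,x_v)$ to a label for $v\le N$, such that for every $g\in\cG$ and every sequence, one rule outputs $g(x_v)$ for all $v$ \citep{bendavid2009}.
\item[(F4)] If $\eps_v$ are independent fair signs and $x_v$ is a function of the earlier signs, then $\EE\sup_g|\sum_{v\le N}\eps_vg(x_v)|\le C\sqrt{LN}$ \citep{alon2021}.
\end{enumerate}
Concatenating the participants and using (F4) gives the first entry of \eqref{eq:r}. If $n<d$, the second entry follows from this and $|S|\le N$, since $\ell\ge L\log2$. So assume $n\ge d$.

Let $\mu$ be the average of the laws of the $x_{ij}$. Put $Q=\lceil30n/d\rceil$ and $R=\lceil\log_2(Qn/d)\rceil$. Let $g^{(s)}$ be a nearest point to $g$ in the net of (F2), where the net for $s=0$ has one member.

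\paragraph{Step 1: chaining to level $R$.}
Fix detectors $g,g'$, and put
\begin{align*}
W_i=\sum_j\eps_{ij}(g-g')(x_{ij}),\qquad V_i=\sum_j|g-g'|(x_{ij})\le J.
\end{align*}
For every real $b$ we have $\EE\exp(bW_i-b^2V_i/2)\le1$. If $2b^2J\le1$, the Cauchy--Schwarz inequality and $e^x\le1+2x$ on $[0,1]$ give
\begin{align*}
\EE e^{bW_i}\le(\EE e^{2b^2V_i})^{1/2}\le\exp(2b^2\EE V_i).
\end{align*}
By independence of participants,
\begin{align*}
\EE e^{b\{S(g)-S(g')\}}\le\exp\{2b^2N\mu(g\ne g')\},\qquad |b|\le(2J)^{-1/2}.
\end{align*}
There are at most $e^{Cd(s+1)}$ pairs $(g^{(s)},g^{(s-1)})$, each at distance at most $3\cdot2^{-s}$. Bounding each expected maximum by the logarithm of the sum of exponential moments, and optimizing $b$, we obtain
\begin{align*}
\EE\sup_g|S(g^{(R)})|\le\sqrt N+C\sum_{s=1}^R\Big\{\sqrt{N2^{-s}d(s+1)}+\sqrt J\,d(s+1)\Big\}\le C\sqrt{Nd}.
\end{align*}
The last step uses $dR^2\le Cd\log^2(2n/d)\le C\sqrt{nd}$.

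\paragraph{Step 2: the remaining disagreements.}
Let $E_g=\{g\ne g^{(R)}\}$, so that $\mu(E_g)\le d/(Qn)$. Let $Z=\sup_g\sum_{i,j}\one\{x_{ij}\in E_g\}$. We claim that $\EE Z\le CdJ$.

Select one point $\xi_i$ uniformly from each participant's sequence, and let $Z'=\sup_g\sum_i\one\{\xi_i\in E_g\}$. Jensen's inequality gives $\EE Z\le J\,\EE Z'$. The $\xi_i$ are independent, with average law $\mu$.

Add $Q-1$ independent copies of each $\xi_i$, and let $z\ge2d$. A set that attains $Z'$ contains on average at most $d$ of the added points, and hence at most $z$ of them with probability at least $1/2$. So with probability at least $\Pr(Z'\ge z)/2$, some $E_g$ contains a total of $m$ points, of which at least $z_0=\max(z,m/2)$ are original.

Condition on the unordered group of $Q$ points of each participant. The original is then uniform within its group. For a fixed set containing $m$ points, the number of originals is a sum of independent Bernoulli variables with total mean $m/Q$. By the Chernoff bound, it reaches $z_0$ with probability at most
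\begin{align*}
\{em/(Qz_0)\}^{z_0}\le(2e/Q)^{z}\le Q^{-z/2}.
\end{align*}
By (F1), the sets $E_g$ cut out at most $(eQn/d)^{2d}\le Q^{4d}$ subsets. Therefore $\Pr(Z'\ge z)\le2Q^{4d-z/2}$, which proves the claim.

\paragraph{Step 3: the remainder.}
Let $B=\sup_g|S(g)-S(g^{(R)})|$. Since $B\le Z$, we have $\EE B\le CdJ$.

For a second bound, use the rules of (F3), or the members of $\cG$ if there are fewer of them. This gives at most $e^{\ell}$ rules. For each ordered pair of rules, the differences $w_v$ of their outputs are predictable, so $\EE\exp(b\sum_v\eps_vw_v-b^2\sum_vw_v^2/2)\le1$. Summing over pairs gives $\EE\exp(bB-b^2Z/2)\le e^{2\ell}$ for $b>0$. By Jensen's inequality,
\begin{align*}
\EE B\le\inf_{b>0}\big(b\,\EE Z/2+2\ell/b\big)\le C\sqrt{dJ\ell}.
\end{align*}
Add the bound of Step 1 and divide by $N$. \qed

\section{Proof of Theorem \ref{thm:few}}

We show that if one detector can be correlated with the signs of $m$ participants at once, then $m$ deep trees are jointly shattered. The trees are grown by resampling each participant's future.

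A \emph{$0$-subtree} of $\{0,1\}^H$ is a single string. An \emph{$h$-subtree} is the union of two $(h-1)$-subtrees whose members begin with $u0$ and $u1$, respectively, for some string $u$. An $h$-subtree can be identified with $\{0,1\}^h$, and its subtrees are then subtrees of $\{0,1\}^H$. Suppose that every tuple of branches in a product of $h$-subtrees is followed by some detector. Then the curves at the splitting strings $u$ form jointly shattered trees of depth $h$.

The first lemma is a density argument in the style of \citet{erdos1964}.

\begin{lem}
\label{lem:dense}
For all $m$, $h$ and $\beta>0$ there is an $H$ such that every subset of $(\{0,1\}^H)^m$ of density at least $\beta$ contains a product of $m$ $h$-subtrees.
\end{lem}

\begin{proof}
If a subset of $\{0,1\}^H$ has no $h$-subtree, then one of its two halves, split by the first bit, has no $(h-1)$-subtree. By induction, its size is at most $\sum_{s<h}\binom Hs$. This proves the case $m=1$.

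For general $m$, first allow different lengths $H_1,\ldots,H_m$. Choose $H_m$ for density $\beta/2$. At least a fraction $\beta/2$ of the values of the first $m-1$ coordinates have a section of density at least $\beta/2$, and each such section contains an $h$-subtree. There are at most $2^{2^{H_m}}$ subtrees, so one of them serves a fraction at least $2^{-2^{H_m}}\beta/2$. Apply the induction hypothesis to that set.

Finally, take $H=\max_iH_i$. By averaging, the first $H-H_i$ bits of each coordinate can be fixed without lowering the density.
\end{proof}

\begin{lem}
\label{lem:box}
Let $\eta,\rho\in(0,1)$. Suppose that for arbitrarily large $J$ there are curves $x_{ij}=x_{ij}(\eps_{i1},\ldots,\eps_{i,j-1})$ such that
\begin{align*}
\Pr\Big[\text{some }g\in\cG\text{ has }\Big|\frac1J\sum_j\eps_{ij}g(x_{ij})\Big|\ge2\eta\text{ for all }i\in[m]\Big]\ge\rho .
\end{align*}
Then $L_m=\infty$.
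\end{lem}

\begin{proof}
Fix $h$ and put $h_m=h$. For $i=m-1,\ldots,1$, let $h_i\ge h_{i+1}$ be the length given by Lemma \ref{lem:dense} for $i$ coordinates, depth $h_{i+1}$ and density $\eta^{2^{h_{i+1}}}$. We will grow a tree of depth $h_i$ for participant $i$.

\emph{Blocks.} Divide $[J]$ into $B=\lceil2h_1/\eta\rceil$ consecutive blocks of nearly equal length. For large $J$, each has length between $J/(2B)$ and $2J/B$. If the average of $\eps_{ij}g(x_{ij})$ has absolute value at least $2\eta$, then the blocks whose averages have absolute value at least $\eta$ cover at least $\eta J$ decision points. There are thus at least $h_1$ such blocks.

By the pigeonhole principle, there are fixed blocks $I_{i1}<\cdots<I_{ih_i}$ and signs $s_{ir}$ such that, with probability at least $\rho3^{-Bm}$, some $g$ satisfies
\begin{align}
\frac{s_{ir}}{|I_{ir}|}\sum_{j\in I_{ir}}\eps_{ij}g(x_{ij})\ge\eta\qquad\text{for all }i\in[m],\ r\in[h_i].
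\label{eq:blocks}
\end{align}

\emph{Random trees.} Each participant starts with a single leaf, which carries a uniform sign sequence. To \emph{split} a leaf $u$ of length $r-1$ with sign sequence $\omega$, choose $j$ uniformly in $I_{ir}$ and place the curve $x_{ij}(\omega_{<j})$ at $u$. Give the child $u1$ the sequence that begins with $(\omega_{<j},s_{ir})$, and give $u0$ the sequence that begins with $(\omega_{<j},-s_{ir})$. Complete both with fresh independent signs. We split the leaves of participant 1 level by level to depth $h_1$, then those of participant 2 to depth $h_2$, and so on.

A \emph{witness} for a tuple of leaves, one from each participant, is a detector that follows the paths to these leaves and satisfies \eqref{eq:blocks} for their sign sequences.

While participant $i$ is being processed, we keep a nonrandom set $\cA$ of tuples of leaves of participants $1,\ldots,i-1$. The \emph{good event} is that every element of $\cA$, combined with every current leaf of participant $i$ and the single leaves of the later participants, has a witness. Initially $\cA$ contains only the empty tuple, and the good event has probability at least $\rho3^{-Bm}$.

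\emph{One split.} Suppose that the good event has probability $\rho'$, and that we split a leaf $u$ in a block $I$ with $|I|^{-1/2}\le\eta\rho'/2$. We claim that there is a nonrandom $\cA'\subseteq\cA$ with $|\cA'|\ge\eta|\cA|$ whose good event, after the split, has probability at least $2^{-|\cA|}(\eta\rho')^2/8$.

Take the sign of the block to be $+1$; the other case is symmetric. Let $\omega$ denote the signs of $u$ from the start of $I$ onward, and let $\Theta$ denote all other randomness generated so far. The signs $\omega$ are fair and independent of $\Theta$, because $u$ is an initial leaf or was created in an earlier block. All curves already placed in the trees are functions of $\Theta$.

Let $f(\Theta,\omega)$ indicate the good event. When $f=1$, choose by a fixed rule a witness $g_b$ for each $b\in\cA$ combined with $u$. Let $x_j$ be the curve at decision point $j$ along the sequence of $u$, and put $\phi_j=f\,|\cA|^{-1}\sum_bg_b(x_j)$. Define
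\begin{align*}
q_j^\pm=\EE(f\mid\Theta,\omega_{<j},\omega_j=\pm1),\qquad
a_j^\pm=\EE(\phi_j\mid\Theta,\omega_{<j},\omega_j=\pm1),
\end{align*}
and $q_j=(q_j^++q_j^-)/2$. Then $0\le a_j^\pm\le q_j^\pm$ and $\EE q_j=\rho'$.

By \eqref{eq:blocks}, the average over $j\in I$ of $\EE(a_j^+-a_j^-)=2\EE(\omega_j\phi_j)$ is at least $2\eta\rho'$. The martingale increments of $f$ are $\omega_j(q_j^+-q_j^-)/2$, and $f$ has variance at most $1/4$, so $\sum_j\EE(q_j^+-q_j^-)^2\le1$. Hence
\begin{align}
V_j=a_j^+-a_j^--|q_j^+-q_j^-|-\eta q_j
\qquad\text{satisfies}\qquad
\frac1{|I|}\sum_{j\in I}\EE V_j\ge\frac{\eta\rho'}2 .
\label{eq:V}
\end{align}

Now split at $j$. Let $f^\pm$, $\phi_j^\pm$ and $g_b^\pm$ be the values on the two new sequences, which are independent given $(\Theta,\omega_{<j})$. Let $E$ be the event that $f^+=f^-=1$ and $\phi_j^+-\phi_j^->\eta$. Conditionally on $(j,\Theta,\omega_{<j})$,
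\begin{align*}
\eta q_j^2+\Pr(E)&\ge\EE\{f^+f^-(\phi_j^+-\phi_j^-)\}=a_j^+q_j^--a_j^-q_j^+\\
&=q_j(a_j^+-a_j^-)-\tfrac12(q_j^+-q_j^-)(a_j^++a_j^-)\\
&\ge q_j\big(a_j^+-a_j^--|q_j^+-q_j^-|\big).
\end{align*}
Here we used $q_j^+q_j^-\le q_j^2$ and $a_j^++a_j^-\le2q_j$. The conditional probability of $E$ is therefore at least $q_j(V_j)_+$. Since $V_j\le2q_j$, it is at least $(V_j)_+^2/2$. By \eqref{eq:V} and Jensen's inequality, $E$ has unconditional probability at least $(\eta\rho')^2/8$.

On $E$, at least $\eta|\cA|$ elements $b$ have $g_b^+(x_j)=1$ and $g_b^-(x_j)=0$. For each of them, $g_b^+$ and $g_b^-$ are witnesses for the leaves $u1$ and $u0$. The other leaves keep their witnesses, whose existence depends only on $\Theta$. The set of these elements $b$ takes at most $2^{|\cA|}$ values, and its most probable value on $E$ proves the claim.

\emph{Conclusion.} For participant 1, the set $\cA$ remains a single empty tuple. We then start participant 2 with $\cA=\{0,1\}^{h_1}$.

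Suppose that participant $i+1$ starts with $\cA$ equal to a product of $i$ $h_i$-subtrees. The fewer than $2^{h_{i+1}}$ splits leave a subset of relative density at least $\eta^{2^{h_{i+1}}}$. By the choice of $h_i$, this subset contains a product of $h_{i+1}$-subtrees. We multiply that product by $\{0,1\}^{h_{i+1}}$ and continue.

Neither the number of splits nor our bounds on $|\cA|$ depend on $J$. All the probabilities therefore have positive lower bounds free of $J$, and every split is permitted once $J$ is large. At the end, with positive probability, every tuple in a product of $m$ $h$-subtrees has a witness. Thus $L_m\ge h$, and $h$ was arbitrary.
\end{proof}

To prove Theorem \ref{thm:few}, we may assume $m=\kappa+1\le n$. If $m$ participants have error above $\eta$ for the same $g$, then for each of them one of the two terms in \eqref{eq:dev} exceeds $\eta/2$ in absolute value. There are $\binom nm2^m$ choices of participants and terms. Since $L_m<\infty$, Lemma \ref{lem:box} shows that the probability for each choice tends to zero uniformly over tables. \qed

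\section{Proof of Theorem \ref{thm:rate}}

\paragraph{Upper bound.}
By Theorem \ref{thm:ulln} and Markov's inequality, $\sup_g|\hat\theta(g)-\theta(g)|\le b$ with probability at least $1-\alpha$, where $b=C\,r(n,J)$. The band $[\sup_{g:t_g\le t}\hat\theta(g)-b]_+$ is then valid and has loss at most $2b$.

\paragraph{The term $N^{-1/2}$.}
Consider a valid band with loss $\Delta$, and put $\hF^*=\max_t\hF(t)$. Validity and \eqref{eq:loss} continue to hold for random tables, with $g$ allowed to depend on the tables. We use the fact that a binomial variable is at least the integer part of its mean with probability at least $1/2$.

Choose $g\in\cG$ and curves $x,z$ with $g(x)=1$ and $g(z)=0$. First let one decision point have $(Y^1,Y^0)=(x,z)$, and let all other curves equal $z$. The data always coincide with those from one of two tables with no responses. Hence $\Pr(\hF^*>0)\le2\alpha<1-\alpha$, and so $\Delta\ge1/N$.

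Next put $c_0=1/400$ and $\gamma=c_0/\sqrt N$. Independently at each decision point, let $(Y^1,Y^0)=(x,z)$ with probability $\gamma$. Otherwise let $Y^1=Y^0$ be uniform on $\{x,z\}$. By Pinsker's inequality, the data are within total variation $c_0$ of the case $\gamma=0$, so $\Pr(\hF^*>0)\le\alpha+c_0$.

If $\gamma N\ge1$, then $\theta(g)\ge\gamma/2$ with probability at least $1/2$. Since $1/2-\alpha>\alpha+c_0$, this forces $\Delta\ge\gamma/2$. If $\gamma N<1$, the bound $\Delta\ge1/N$ suffices.

\paragraph{The term involving $L_k$.}
We adapt the block construction of \citet{bendavid2009}. Assume $L_k\ge2$, and put
\begin{align*}
h=\min(L_k-1,J),\qquad m=\lfloor J/h\rfloor,\qquad\gamma=c_0/\sqrt m,\qquad s=\gamma khm.
\end{align*}
Take $k$ jointly shattered trees of depth $h+1$. For participant $i\le k$, let $z_i$ be the root of tree $i$. Draw the branch $(0,\sigma_{i1},\ldots,\sigma_{ih})$ with independent fair bits, and let $x_{ir}$ be the curve on this branch that receives the label $\sigma_{ir}$. Shattering implies $x_{ir}\ne z_i$.

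Use $h$ blocks of $m$ decision points. At each decision point of block $r$, with probability $1-\gamma$, let $Y^1=Y^0$ be uniform on $\{x_{ir},z_i\}$. Otherwise let $(Y^1,Y^0)$ be $(x_{ir},z_i)$ if $\sigma_{ir}=1$, and $(z_i,x_{ir})$ if $\sigma_{ir}=0$. All remaining curves in the trial equal one fixed curve. This defines a population.

Let $g$ follow the $k$ branches. Then $N\theta(g)$ counts the responses in blocks with $\sigma_{ir}=1$. With probability at least $1/2$, at least half of the blocks are of this kind. Hence, if $s\ge2$,
\begin{align}
\Pr\{N\theta(g)\ge s/4\}\ge1/4 .
\label{eq:signal}
\end{align}

Given the history and the labels of earlier blocks, the two predictive laws in block $r$ are at distance $\gamma|\nu|$, where $\nu$ is the posterior mean of $2\sigma_{ir}-1$. The expectation of $|\nu|$ is the total variation distance between the laws of the block's earlier data under the two labels. Each decision point contributes Kullback--Leibler divergence $\gamma\log\{(1+\gamma)/(1-\gamma)\}\le3\gamma^2$. Pinsker's inequality gives $\EE|\nu|\le2c_0$.

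By convexity, removing the earlier labels from the conditioning cannot increase the expected distance. In the minimal population, therefore, $\EE\{NF(T)\}\le2c_0s$. Validity and Markov's inequality give
\begin{align*}
\Pr(N\hF^*\ge s/8)\le\alpha+16c_0<1/4-\alpha.
\end{align*}
The two populations have the same observed data, so \eqref{eq:loss} and \eqref{eq:signal} force $\Delta\ge s/(8N)$. If $s<2$, this follows from $\Delta\ge1/N$.

Finally, $hm\ge J/2$ and $m\le J/h$ give $s/N\ge(c_0/2)(k/n)\sqrt{h/J}$. Averaging the two lower bounds completes the proof. \qed

\section{Proof of Theorem \ref{thm:limit}}

\paragraph{Upper bound.}
Assume $\kappa<n$, since otherwise $\Delta(n,J)\le1$ suffices. On the event of Theorem \ref{thm:few}, each $g$ has a set $S$ of $n-\kappa$ participants with errors at most $\eta$. For $t_g\le t$, inequality \eqref{eq:key} gives
\begin{align*}
\sum_{i\in S}\hat\theta_i(g)\le\sum_{i\in S}\theta_i(g)+n\eta\le nF(t)+n\eta .
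\end{align*}
Hence \eqref{eq:trim} is valid for large $J$.

For a fixed $g$, \eqref{eq:dev} and the Azuma--Hoeffding inequality show that all $n$ errors are at most $\eta$ with probability at least $1-2ne^{-J\eta^2/8}$. Since $\theta_i(g)\le1$, on this event $\hF_\kappa(t_g)\ge\theta(g)-\kappa/n-2\eta$.

\paragraph{Lower bound.}
Let $k=\min(\kappa,n)$. The case $k=0$ follows from Theorem \ref{thm:rate}, so assume $k\ge1$. For a large integer $m$, take $k$ jointly shattered trees of depth $mJ$. Give tree $i$ to participant $i$, and assign $m$ consecutive levels to each decision point. All curves of the other participants equal one fixed curve. We compare two populations.

In the first, each of the $k$ participants has a uniformly random branch. At a decision point, let $\sigma\in\{0,1\}^m$ be the labels of its levels. For $a\in\{0,1\}$, choose a level $v$ uniformly among those with $\sigma_v=a$, or take $v=1$ if there is none. Let $Y^a$ be the curve on the branch at that level. With probability at least $1-kJ2^{1-m}$, every group of levels contains both labels. A detector $g$ that follows the $k$ branches then has $\theta(g)=k/n$.

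In the second population, the branch is produced by the treatments. At a decision point, draw $v$ uniformly in $[m]$ and draw the labels other than $\sigma_v$ as fair bits. The curve at level $v$ depends only on labels at earlier levels. Let both $Y^0$ and $Y^1$ equal this curve. After treatment $a$, set $\sigma_v=a$ and continue down the tree. This defines tables with carryover and with $F(T)=0$.

Condition on the earlier labels and on the treatment $a$. In both populations, $(v,\sigma)$ determines the observed curve and the next starting node, and $v$ given $\sigma$ is uniform on the levels labeled $a$ whenever there are any. In the first population $\sigma$ is uniform. In the second it has density $2m^{-1}\#\{v:\sigma_v=a\}$ with respect to the uniform law. These laws are at total variation distance
\begin{align*}
\tfrac12\,\EE\big|2m^{-1}\mathrm{Binomial}(m,1/2)-1\big|\le1/(2\sqrt m).
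\end{align*}
Coupling the $kJ$ decision points in turn, the two laws of the observed data are within $kJ/(2\sqrt m)$.

A valid band has $\Pr(\hF^*>0)\le\alpha$ in the second population. If its loss were below $k/n$, it would have $\Pr(\hF^*>0)\ge1-\alpha-kJ2^{1-m}$ in the first. These statements are incompatible for large $m$. \qed

\end{document}
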